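# Beyond $\ell_2$: Which Geometries Can Projection-Based Learning Afford?

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection-based learning trains a linear layer by projecting onto the bilinear constraint $w^\top h=z$, once for every neuron and every sample. The $\mathcal P$Torch framework does so in two geometries. Its $\ell_2$ projections fuse into a few matrix products, whereas no fusion was known for its $\ell_\infty$ projections. We study the cost of every $\ell_p$ geometry. First, we fuse the $\ell_\infty$ projection exactly, using $O(n^2)$ memory and $O(n^{2.69})$ time when both layer widths and the batch size equal $n$. Second, we prove a dichotomy for a single constraint: the projection distance is computable in polynomial time for $p\le2$ and $p=\infty$, and is NP-hard to compute for every rational $2<p<\infty$. Lastly, we show that for $p\notin\{2,\infty\}$ the fused layer is at least as hard as all-pairs shortest paths, already at logarithmic precision.

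## 1 Introduction

Projection-based learning (PBL) replaces the gradient of a loss by projections onto local constraints [7, 4]. A linear layer with $d$ inputs, $K$ outputs and batch size $B$ contributes $KB$ bilinear constraints. Each has its own copy of a weight row and of an input, so a direct implementation handles tensors of size $KBd$.

Cyuzuzo Jambé, Quan and Patrinos [5] showed that in the Euclidean geometry these copies need never be formed. The projections and the subsequent averaging can be *fused* into matrix products. They also introduced an $\ell_\infty$ projection, which was more accurate in their experiments on shallow networks. This leaves two issues.

C1. **The $\ell_\infty$ projection is not fused.** The solver of [5] performs $\Omega(KBd)$ entrywise operations and stores tensors of that size. Its fusion is among the open problems in [5, §6].

C2. **The other norms are unexplored.** If $\ell_2$ is cheaper and $\ell_\infty$ is more accurate, then $\ell_3$ or $\ell_4$ looks like a natural compromise. To our knowledge, the cost of these projections has not been studied.

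Both belong to the following question.

> For which $p$ can the $\ell_p$ projection onto a bilinear constraint be computed efficiently, and for which $p$ can the projections of a whole layer be fused?

**Contributions** Table 1 summarizes our answers. Throughout, $p$ is a fixed rational number or $\infty$, and $\omega<2.372$ is the exponent of matrix multiplication.

1. **An exact fused $\ell_\infty$ projection.** For every $N$, we compute the layer with $\tilde O(N)$ ordinary matrix products. The cubic term in the entrywise work drops to $\tilde O(KBd/N)$, and the memory is of the same order as in the Euclidean case (Theorem 3.3).
2. **A dichotomy for one constraint.** Unless $\mathrm P=\mathrm{NP}$, the distance to the bilinear constraint is computable in polynomial time exactly when $p\le2$ or $p=\infty$ (Theorem 4.1). The two geometries of [5] are thus the endpoints of an interval of NP-hard ones.
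3. **A barrier to fusion.** For every $p\notin\{2,\infty\}$, the fused layer computes the $(\max,+)$ matrix product with no loss in the exponent (Theorem 5.1).

Table 1: The cost of each geometry. Entries without a citation are new.

| Geometry | One constraint | Fused layer with $K=B=d=n$ |
|---|---|---|
| $1\le p<2$ | polynomial time | at least as hard as the $(\max,+)$ product |
| $p=2$ | polynomial time [3] | $O(1)$ matrix products [5] |
| $2<p<\infty$ | NP-hard | at least as hard as the $(\max,+)$ product |
| $p=\infty$ | polynomial time [5] | time $n^{(3+\omega)/2+o(1)}$; at least as hard as the $(\max,\min)$ product |

### 1.1 Related work

**Bilinear projections** The Euclidean projection was used for learning in [7, 4] and is characterized completely in [3]. The scalar equation for the $\ell_\infty$ radius is due to [5, Appendix E.3]. We rewrite it in a symmetric form, in which the choice of a corner becomes Wagner's rule for decoding a parity check [13]. Bilinear maximization over an $\ell_p$ ball and an ellipsoid is NP-hard for $p>2$ [16], but there the hardness is carried by an input matrix. In our problem the bilinear form is the dot product, and the only input is the point being projected.

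**Separable nonconvex problems** Encoding Subset Sum in a separable nonconvex program is a classical device [12]. So is the observation that at most one component of an optimal allocation has the wrong curvature [9]. Our contribution is to show that the $\ell_p$ norm itself produces a Subset Sum gadget when $p>2$, and a unique stable branch when $p<2$.

**Generalized matrix products** The exponent $(3+\omega)/2$ was obtained for dominance products by Matoušek [10] and for the $(\max,\min)$ product by Duan and Pettie [6]. Lemma 3.2 adapts the bucketing and balancing of [6] to weighted sums along all three axes. A recent preprint [8] improves the bound for the $(\max,\min)$ product, and we do not know whether this extends to those sums. The $(\max,+)$ product is equivalent to all-pairs shortest paths (APSP); see [14]. Alman and Vassilevska Williams [1] recently solved APSP in time $O(n^{2.9995})$, and improvements have followed, e.g., [11]. We know of no APSP algorithm with exponent near $(3+\omega)/2$. Our reductions do not assume any hardness hypothesis.

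## 2 Projection as a computational problem

### 2.1 Intuitive description

A projection must change $w^\top h-z$ by a given amount at the smallest cost. A Lagrange multiplier puts a price on this change, and each coordinate pair $(h_j,w_j)$ responds to the price.

In $\ell_2$ the response is linear in $(h_j,w_j)$, which is why it fuses. In $\ell_\infty$ it is discontinuous, but it is decided by comparing two numbers at a time, and such comparisons can be organized by sorting. For every other $p$, the response jumps across a surface that involves the weight, the input and the target together. For $2<p<\infty$ the sizes of the jumps also vary, so choosing which coordinates should jump is a Subset Sum problem.

### 2.2 Mathematical description

Let $A=\{(h,w,z)\in\mathbb R^d\times\mathbb R^d\times\mathbb R: w^\top h=z\}$. Given a point $(h,w,z)$, let $r=z-w^\top h$ be its *residual* and $D$ its $\ell_p$ distance to $A$. We write a candidate projection as $(h+u,\,w+v,\,z-s)$ and put $\zeta_j=(u_j,v_j)$. The candidate lies in $A$ if and only if

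$$s+\sum_{j=1}^d g_j(\zeta_j)=r,\qquad g_j(u,v):=w_ju+h_jv+uv. \tag{1}$$

We call $g_j$ the *gain* of coordinate $j$. Negating $w$ and $z$ changes the sign of $r$. For $r>0$ we have $D\le r$ and

$$\max\Big\{s+\sum_j g_j(\zeta_j):\ \|(u,v,s)\|_p\le D\Big\}=r, \tag{2}$$

since a displacement with a larger value could be shrunk until (1) holds.

For finite $p$, put $\phi(u,v)=(|u|^p+|v|^p)/p$. Then $D^p/p$ is the minimum of

$$\Phi(\zeta_1,\dots,\zeta_d)=\sum_j\phi(\zeta_j)+\frac1p\Big|r-\sum_jg_j(\zeta_j)\Big|^p. \tag{3}$$

The Lagrangian of a single coordinate, with scalars $h,w$ and price $t$, is

$$\Lambda_{h,w,t}(u,v)=\phi(u,v)-t(wu+hv+uv).$$

We write $x^{\langle a\rangle}=\operatorname{sgn}(x)|x|^a$, with $\operatorname{sgn}(0)=1$. Implied constants may depend on $p$.

**One constraint** The problem $\mathrm{Dist}_p$ takes a rational point $(h,w,z)$ and an integer $L$ in unary, and asks for $D$ within $2^{-L}$. Computing a projection is at least as hard.

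**A whole layer** Let $W\in\mathbb R^{K\times d}$ and $H\in\mathbb R^{B\times d}$ have rows $w_k$ and $h_b$, and let $Z\in\mathbb R^{K\times B}$ hold the targets. For each pair $(k,b)$, choose an $\ell_p$ projection $(\tilde h^{kb},\tilde w^{kb},\tilde z^{kb})$ of $(h_b,w_k,z_{kb})$ onto $A$. As in [5], the *fused projection* consists of the matrices $\overline W,\overline H,\overline Z$ given by

$$\bar w_k=\frac1B\sum_b\tilde w^{kb},\qquad \bar h_b=\frac1K\sum_k\tilde h^{kb},\qquad \bar z_{kb}=\tilde z^{kb}.$$

Any choice of projections is allowed. The input and output both have size $S=Kd+Bd+KB$. We write $\mathrm{Fused}_p(n)$ for the case $K=B=d=n$ with $O(\log n)$-bit inputs and a prescribed inverse-polynomial output accuracy.

We use the following standard fact [2].

> **Fixed-dimensional real algebra.** For first-order formulas over the reals with a bounded number of variables, quantifier elimination and cylindrical decomposition take time polynomial in the number, degrees and bit lengths of their integer polynomials. A real number defined by such a formula can be computed to $L$ bits in time polynomial in these quantities and $L$. If it is nonzero, its magnitude is at least $2^{-\mathrm{poly}}$.

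## 3 The fused $\ell_\infty$ algorithm

### 3.1 A symmetric form of the projection

Define

$$\psi(a,b,c)=\max_{\alpha,\beta\in\{\pm1\}}(\alpha a+\beta b+\alpha\beta c).$$

The triples $(\alpha,\beta,\alpha\beta)$ are exactly the sign triples with product $1$. A maximizer is therefore found as follows: take the signs of $a,b,c$, and if their product is $-1$, flip the one that belongs to a number of smallest magnitude.

**Lemma 3.1.** *For $\varepsilon\ge0$, put $e=\operatorname{sgn}(r)\varepsilon$ and*

$$G(\varepsilon)=\varepsilon\Big(1+\sum_j\psi(w_j,h_j,e)\Big).$$

*Then $G$ is continuous and strictly increasing, and the $\ell_\infty$ distance is the solution of $G(\varepsilon)=|r|$. If $(\alpha_j,\beta_j)$ attains $\psi(w_j,h_j,e)$ at this solution, then $u_j=\alpha_je$, $v_j=\beta_je$, $s=e$ defines a projection.*

*Proof.* The function $\operatorname{sgn}(r)g_j$ is affine in each variable, so its maximum on $[-\varepsilon,\varepsilon]^2$ is attained at a corner $(\alpha e,\beta e)$. Its value there is $\varepsilon(\alpha w_j+\beta h_j+\alpha\beta e)$. Hence $G(\varepsilon)$ is the maximum of $\operatorname{sgn}(r)(s+\sum_jg_j)$ over the cube of radius $\varepsilon$, and $G(\varepsilon)-\varepsilon$ is nondecreasing. The claim follows from (1) and (2). □

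For a layer, collect the signed radii $e_{kb}$ in a matrix $E$. Order all entries of $W,H,E$ by magnitude, breaking ties in a fixed way, and call earlier entries *lighter*. For a triple $(k,b,j)$, let $I^W,I^H,I^E\in\{0,1\}$ indicate which of $w_{kj},h_{bj},e_{kb}$ is lightest, and let $\sigma^W,\sigma^H,\sigma^E$ be their signs. The rule above becomes

$$\begin{aligned}
\alpha&=\sigma^W+(\sigma^H\sigma^E-\sigma^W)I^W,\\
\beta&=\sigma^H+(\sigma^W\sigma^E-\sigma^H)I^H,\\
\psi&=|w|+|h|+|e|-(1-\sigma^W\sigma^H\sigma^E)\big(|w|I^W+|h|I^H+|e|I^E\big).
\end{aligned} \tag{4}$$

Since $I^W+I^H+I^E=1$, each of the tensors $\alpha e$, $\beta e$ and $\psi$ is a sum of $O(1)$ tensors of the form

$$x_{kj}\,y_{bj}\,f_{kb}\,I_{kbj},\qquad I\in\{I^W,I^H,I^E\}. \tag{5}$$

### 3.2 Summing without forming the tensor

By a *layer-sized product* we mean a matrix product whose three dimensions are at most $2K$, $2B$ and $2d$, in some order.

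**Lemma 3.2.** *For every integer $N\ge1$, a tensor (5) can be summed along any of its axes with $N$ layer-sized products, $O(KBd/N+NS+S\log S)$ further operations, and $O(S)$ memory.*

*Proof.* By symmetry, assume $I=I^W$. Sort the entries of $W$ and cut them into $N$ consecutive *buckets* of size at most $\lceil Kd/N\rceil$.

Within a bucket, cut the sorted entries of each row into consecutive *row chunks* of size $\lceil d/N\rceil$, the last one possibly smaller. Form *column chunks* of size $\lceil K/N\rceil$ in the same way. A bucket has at most $K$ full and $K$ partial row chunks, and likewise at most $2d$ column chunks.

Call $(k,b,j)$ *clear* if $e_{kb}$ is heavier than the whole row chunk of $w_{kj}$, and $h_{bj}$ is heavier than its whole column chunk. Every clear triple has $I^W=1$.

Fix a bucket. For a row chunk $\rho$ in row $k$ and a column chunk $\gamma$ in column $j$, define

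$$\begin{aligned}
\hat x_{\rho\gamma}&=x_{kj}\,\mathbf 1[(k,j)\in\rho\cap\gamma],\\
\hat f_{\rho b}&=f_{kb}\,\mathbf 1[e_{kb}\text{ is heavier than all of }\rho],\\
\hat y_{b\gamma}&=y_{bj}\,\mathbf 1[h_{bj}\text{ is heavier than all of }\gamma].
\end{aligned}$$

The terms $\hat x_{\rho\gamma}\hat y_{b\gamma}\hat f_{\rho b}$ account for each clear triple of this bucket exactly once. Their sums over $\gamma$, $\rho$ and $b$ are, respectively,

$$\hat f\odot(\hat x\hat y^\top),\qquad \hat y\odot(\hat f^\top\hat x),\qquad \hat x\odot(\hat f\hat y).$$

Adding up chunks from the same row or column gives the contribution of the bucket. This takes one product and $O(S)$ operations, and the buckets are processed one at a time.

Now consider a triple with $I^W=1$ that is not clear. Either $e_{kb}$ lies between the lightest and heaviest entries of the row chunk of $w_{kj}$, or $h_{bj}$ lies between those of its column chunk. Across all buckets, the chunks of one row occupy disjoint intervals of the order. Each $e_{kb}$ therefore falls inside at most one of them, which binary search finds. The same holds for $h_{bj}$ and column $j$.

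We can thus scan at most $KB\lceil d/N\rceil+Bd\lceil K/N\rceil$ triples and add the missing terms directly to the output. The second scan skips triples that meet the first condition. □

### 3.3 The complete algorithm

**Algorithm 1** Fused $\ell_\infty$ projection

1. Compute the residuals $(r_{kb})=Z-WH^\top$.
2. List $0$ and the distinct magnitudes in $W$ and $H$ as $\lambda_0<\lambda_1<\cdots$. Append a value that exceeds all of these and all $|r_{kb}|$.
3. For all $(k,b)$ simultaneously, find by binary search an index $i$ with $G_{kb}(\lambda_i)\le|r_{kb}|<G_{kb}(\lambda_{i+1})$.
4. Solve $G_{kb}(\varepsilon)=|r_{kb}|$ on this interval, and set $e_{kb}=\operatorname{sgn}(r_{kb})\varepsilon$.
5. With $\alpha,\beta$ from (4), return $\overline Z=Z-E$ and
$$\bar w_{kj}=w_{kj}+\frac1B\sum_b\beta_{kbj}e_{kb},\qquad \bar h_{bj}=h_{bj}+\frac1K\sum_k\alpha_{kbj}e_{kb}.$$

**Theorem 3.3.** *For every integer $N\ge1$, Algorithm 1 computes an exact fused $\ell_\infty$ projection with $O(S)$ memory, $O(N\log S)$ layer-sized products, and*

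$$O\big((KBd/N+NS+S\log S)\log S\big)$$

*further arithmetic operations, comparisons and square roots. In particular, for every $\omega'>\omega$, $\mathrm{Fused}_\infty(n)$ is solvable in time $\tilde O(n^{(3+\omega')/2})$ with $O(n^2)$ memory.*

*Proof.* Correctness follows from Lemma 3.1. The index in step 3 exists because $G(0)=0$ and $G(\varepsilon)\ge\varepsilon$.

Each of the $O(\log S)$ search rounds evaluates $\sum_j\psi$ for one matrix $E$ of trial radii. This takes $O(1)$ applications of Lemma 3.2. By (4), $G(\varepsilon)/\varepsilon$ is affine on $(\lambda_i,\lambda_{i+1}]$. Two more evaluations therefore reduce step 4 to an equation of degree at most two. Step 5 takes another $O(1)$ applications of the lemma.

For the last claim, assume $\omega'\le3$, take $N=\lceil n^{(3-\omega')/2}\rceil$, and use a recursive multiplication algorithm with $O(n^2)$ workspace. For $O(\log n)$-bit inputs, step 3 is exact and fixes the order of $e_{kb}$ relative to the entries of $W$ and $H$. Rounding the square roots thus affects only the values summed in step 5. □

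**Remark 3.4.** Memory $O(S)$ alone could be reached by treating the pairs $(k,b)$ one after another. Fusion also removes the cubic entrywise work. If $W$ and $H$ are quantized to $Q\ge2$ magnitudes, then $O(Q\log Q)$ products suffice and no scans are needed. Indeed, break ties by matrix first. Then (5) needs one product per magnitude, or per gap between magnitudes, and step 3 has $O(\log Q)$ rounds.

## 4 A dichotomy for a single constraint

**Theorem 4.1.** *The problem $\mathrm{Dist}_p$ is NP-hard for $2<p<\infty$. It is solvable in polynomial time for $1\le p\le2$ and for $p=\infty$.*

### 4.1 Coordinates with two optimal responses

**Lemma 4.2.** *Let $2<p<\infty$ and $m=p-1$. For small $\beta>0$ there are $h>0$, $w$, and $\zeta_\pm=(u_\pm,v_\pm)$, analytic in $\beta$ and semialgebraic over $\mathbb Q$, such that:*

1. *The global minimizers of $\Lambda_{h,w,1}$ are exactly $\zeta_+$ and $\zeta_-$, and both have positive definite Hessians.*
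2. *We have $u_-<u_+$ and $v_-<v_+$.*
3. *With $\kappa=m^{-m/(m-1)}$, the jump in gain is*
$$J(\beta):=g(\zeta_+)-g(\zeta_-)=\kappa\Big(2-\frac{4}{9m}\beta^2+O(\beta^3)\Big).$$

*Proof.* Let $q=p/m\in(1,2)$. Minimizing over $v$ gives $v=(h+u)^{\langle1/m\rangle}$ and leaves $|u|^p/p-|h+u|^q/q-wu$. Substitute

$$a=(\kappa\beta)^{1/p},\qquad h=a/\beta,\qquad w=-h^{1/m}+a^m\mu,\qquad u=ax.$$

Then $ha^m=\kappa$, which is equivalent to $(q-1)h^q\beta^2=a^p$. Up to an additive constant, the reduced function is $a^pF(x)$, where

$$F(x)=\frac{|x|^p}{p}-Q_\beta(x)-\mu x,\qquad Q_\beta(x)=\frac{|1+\beta x|^q-1-q\beta x}{q(q-1)\beta^2}.$$

For $|\beta x|<1$, the function $Q_\beta(x)$ is analytic in $(\beta,x)$. On bounded intervals,

$$Q_\beta(x)=\frac{x^2}{2}-\frac{m-1}{6m}\beta x^3+\frac{(m-1)(2m-1)}{24m^2}\beta^2x^4+O(\beta^3). \tag{6}$$

*Existence.* At $\beta=\mu=0$, the minimizers of $F$ are $\pm1$, with $F''(\pm1)=m-1>0$. Consider the system

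$$F'(x_+)=F'(x_-)=0,\qquad F(x_+)-F(x_-)=0.$$

At $\beta=0$ and $(x_+,x_-,\mu)=(1,-1,0)$, its Jacobian is triangular with diagonal $(m-1,m-1,-2)$. It therefore has a locally unique analytic solution $x_\pm(\beta),\mu(\beta)$. The solution is semialgebraic over $\mathbb Q$ because $p$ is rational.

*Global optimality.* Concavity gives $|1+y|^q=(1+2y+y^2)^{q/2}\le1+qy+qy^2/2$. Hence $Q_\beta(x)\le mx^2/2$ for all $x$, and all minimizers of $F$ lie in a fixed bounded interval. On that interval, $F$ converges in $C^2$ to $|x|^p/p-x^2/2$.

For small $\beta$, it follows that $x_\pm$ are the only global minimizers and that $F''(x_\pm)>0$. Since $v_\pm>0$, a Schur complement shows that the Hessians of $\Lambda_{h,w,1}$ are positive definite. This proves the first claim. The second holds because $v$ increases with $u$.

*The jump.* The function $F$ is invariant under negating $(\beta,\mu,x)$. By local uniqueness,

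$$x_\pm=\pm1+\xi_1\beta\pm\xi_2\beta^2+O(\beta^3),\qquad \mu=\mu_1\beta+O(\beta^3).$$

At order $\beta$, the equation $F(x_+)=F(x_-)$ gives $\mu_1=(m-1)/(6m)$. At orders $\beta$ and $\beta^2$, the equation $x_+^m=Q_\beta'(x_+)+\mu$ gives, after division by $m-1$,

$$\xi_1=-\frac1{2m}+\frac1{6m},\qquad \xi_2+\frac m2\xi_1^2=-\frac{\xi_1}{m}+\frac{2m-1}{6m^2}.$$

Thus $\xi_1=-1/(3m)$ and $\xi_2=(5m+3)/(18m^2)$.

Stationarity in $u$ says that $w+v=u^{\langle m\rangle}$. Hence $g+hw=(h+u)(w+v)=\kappa(x^{\langle m\rangle}+\beta|x|^p)$ at both minimizers, and

$$\frac J\kappa=2+\big(2m\xi_2+m(m-1)\xi_1^2+2p\xi_1\big)\beta^2+O(\beta^3).$$

The coefficient of $\beta^2$ is $\frac{(5m+3)+(m-1)-6(m+1)}{9m}=-\frac4{9m}$. □

Since $\Lambda_{h,w,1}$ grows faster than quadratically, compactness yields

$$\Lambda_{h,w,1}(\zeta)-\min\Lambda_{h,w,1}\ \ge\ c\,\operatorname{dist}_2(\zeta,\{\zeta_+,\zeta_-\})^2\qquad\text{for all }\zeta\in\mathbb R^2, \tag{7}$$

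with $c>0$ uniform over compact sets of admissible $\beta$.

### 4.2 Hardness for $2<p<\infty$

*Proof of Theorem 4.1, first part.* We reduce from the following problem. Given integers $0\le a_1,\dots,a_d\le M$, $0\le T\le dM$ and $0\le\ell\le d$, decide whether exactly $\ell$ of the $a_j$ sum to $T$. Subset Sum reduces to it by padding with zeros.

By Lemma 4.2, $J$ is positive, analytic and nonconstant. Fix a compact interval of values of $\beta$, with rational endpoints, on which $J$ is strictly monotone. Choose rationals $0<\gamma_0\le J_0$ such that $J$ takes every value in $[J_0,J_0+\gamma_0]$ there.

Put $\gamma=\gamma_0/(2dM)$. Let $(h_j,w_j)$ be the pair from the lemma whose jump is $J_0+\gamma a_j$. Denote its Lagrangian at price $1$ by $\Lambda_j$ and its minimizers by $\zeta_{j,\pm}$. Choose $z$ so that

$$r=1+\sum_jg_j(\zeta_{j,-})+\ell J_0+\gamma T.$$

Let $\Phi_0=r-1/q+\sum_j\min\Lambda_j$, where $1/p+1/q=1$. With $s=r-\sum_jg_j(\zeta_j)$, equation (3) becomes

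$$\Phi-\Phi_0=\sum_j\big(\Lambda_j(\zeta_j)-\min\Lambda_j\big)+\Big(\frac{|s|^p}p-s+\frac1q\Big). \tag{8}$$

After decreasing $c$, the last term is at least $c(s-1)^2$. It vanishes at $s=1$.

Suppose we choose $\zeta_{j,+}$ for $j$ in a set $U$, and $\zeta_{j,-}$ elsewhere. Then

$$1-s=(|U|-\ell)J_0+\gamma\Big(\sum_{j\in U}a_j-T\Big). \tag{9}$$

In a yes-instance, some $U$ makes (9) vanish, so $\min\Phi=\Phi_0$.

In a no-instance, (9) has magnitude at least $\gamma$ for every $U$, because $\gamma dM\le J_0/2$. Suppose that $\Phi-\Phi_0\le c\rho^2$ at some point, with $\rho\le1$. By (7) and (8), each $\zeta_j$ is within $\rho$ of one of its two minimizers, and $|s-1|\le\rho$. Moving each $\zeta_j$ to that minimizer changes $s$ by $O(d\rho)$. Hence $\gamma=O(d\rho)$, and

$$\min\Phi\ge\Phi_0+\Omega(\gamma^2/d^2).$$

Each of $h_j,w_j,\zeta_{j,\pm}$ is defined by a fixed formula with the rational parameter $J_0+\gamma a_j$. Therefore $h,w,z$ and $\Phi_0$ can be computed to $L$ bits in polynomial time. The distance to $A$ is $1$-Lipschitz, and $\min\Phi$ is polynomially bounded in $d$. Rounding the point and computing its distance, both to $O(\log(dM))$ bits, thus separates the two cases. □

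### 4.3 Tractability for $p\le2$

Let $1<p<2$ and $\nu=1/(p-1)>1$, and assume $r>0$. The maps $(h_j,w_j)\mapsto(w_j,h_j)$ and $(h_j,w_j)\mapsto(-w_j,-h_j)$ are isometries that preserve $A$. We may therefore assume $h_j\ge|w_j|$ for every $j$.

For $t>0$, call $\zeta_j$ *$t$-stable* if $(x,y)=(h_j+u_j,w_j+v_j)$ satisfies

$$x\ge|y|,\qquad x=h_j+(ty)^{\langle\nu\rangle},\qquad y=w_j+(tx)^\nu,\qquad \nu^2t^{2\nu}|xy|^{\nu-1}\le1. \tag{10}$$

**Lemma 4.3.** *Each coordinate has at most one $t$-stable point. Moreover, there are a projection and a price $0<t\le r^{p-1}$ for which all coordinates but at most one are $t$-stable.*

*Proof.* For $x\ge0$, put $y(x)=w_j+(tx)^\nu$ and $\chi(x)=h_j+(ty(x))^{\langle\nu\rangle}$. Then

$$\chi'(x)=\nu^2t^{2\nu}|x\,y(x)|^{\nu-1}.$$

Two stable points would give fixed points $x_1<x_2$ of $\chi$ with $\chi'(x_i)\le1$. On $[x_1,x_2]$, the function $\chi'$ has mean $1$ and is not constant. It therefore has an interior maximizer $x_*$ with $\chi'(x_*)>1$.

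At this point $(xy)'=0$, that is, $y(x_*)=-\nu t^\nu x_*^\nu<0$. Since $y$ is increasing,

$$\nu t^\nu x_*^\nu=|y(x_*)|<|y(x_1)|\le x_1<x_*.$$

Hence $\chi'(x_*)\le(\nu t^\nu x_*^{\nu-1})^2<1$, a contradiction.

Now take a minimizer of $\Phi$. By convexity of $|\cdot|^p$ and $h_j\ge|w_j|$, the cost does not increase if we replace $(x,y)$ by $(y,x)$ when $x<y$, or by $(-y,-x)$ when $x<-y$. These moves preserve $xy$. They flip the signs of $x-y$ and $x+y$ separately, so we may assume $x\ge|y|$ in every coordinate.

Stationarity of $\Phi$ gives $u_j=(ty)^{\langle\nu\rangle}$ and $v_j=(tx)^{\langle\nu\rangle}$ with $t=s^{\langle p-1\rangle}$. We have $s\ge0$ by (2), and $s=0$ would force $u=v=0$ and $r=0$. Hence $0<s\le r$, and the first three conditions in (10) hold.

If a coordinate violates the last condition, then $u_jv_j\ne0$. Its Lagrangian is smooth at $\zeta_j$, with Hessian determinant

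$$(p-1)^2|u_jv_j|^{p-2}-t^2=t^2\big(1/\chi'(x)-1\big)<0.$$

Suppose two coordinates violate it. The Hessian of $\Phi$ in their four variables is then a rank-one perturbation of a matrix with two negative eigenvalues. It has a negative eigenvalue, which contradicts minimality. □

*Proof of Theorem 4.1, second part.* Let $1<p<2$, and let $\zeta_i(t)$ be the $t$-stable point of coordinate $i$. Restrict this partial function to $0<t\le1+r$ and to values in $[-r,r]^2$. Its graph is defined by a fixed formula with parameters $h_i,w_i,r$. By Lemma 4.3 and $D\le r$,

$$\min\Phi=\min_{j}\ \min_{t,\ \zeta\in[-r,r]^2}\ \Big\{\phi(\zeta)+\sum_{i\ne j}\phi(\zeta_i(t))+\frac1p\Big|r-g_j(\zeta)-\sum_{i\ne j}g_i(\zeta_i(t))\Big|^p\Big\},$$

where $t$ ranges over the common domain of the $\zeta_i$ with $i\ne j$.

By Lemma A.1, the $2d$ functions $\phi(\zeta_i(t))$ and $g_i(\zeta_i(t))$ can be replaced by piecewise polynomials, accurate to any polynomial number of bits. On each cell of the common refinement, each of the two sums becomes a single polynomial in $t$. We are left with polynomially many semialgebraic minimization problems in the three variables $(t,\zeta)$. Each is solvable in polynomial time by fixed-dimensional real algebra.

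For $p=1$, let $\Gamma_j(R)$ be the largest gain of coordinate $j$ with $|u|+|v|\le R$. A point with $uv<0$ gains at most $R\max(|h_j|,|w_j|)$, which is also attainable with $uv=0$. So some maximizer has $uv\ge0$, and scaling it shows that $\Gamma_j(R)/R$ is nondecreasing. The maximum in (2) is therefore $\max\{D,\max_j\Gamma_j(D)\}$. This leaves $d$ problems of fixed dimension.

For $p=2$, the problem depends only on $\|h+w\|_2$, $\|h-w\|_2$ and $z$ [3], so it also has fixed dimension. The case $p=\infty$ follows from Lemma 3.1. □

## 5 The barrier to fusion

The NP-hardness above needs high precision, and it does not apply to $p<2$. We now show that a layer is difficult for all $p\notin\{2,\infty\}$, even with $O(\log n)$ bits.

**Theorem 5.1.** *Let $X,Y\in\{0,\dots,M\}^{n\times n}$ with $M=n^{O(1)}$. With $O(\log^2n)$ calls to $\mathrm{Fused}_p(n)$ and $\tilde O(n^2)$ further time, one can compute:*

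*(a) the product $XY^\top$, for every $p$;*

*(b) the matrix $\max_j\min\{X_{kj},Y_{bj}\}$, if $p=\infty$;*

*(c) the matrix $\max_j(X_{kj}+Y_{bj})$, if $p\notin\{2,\infty\}$.*

*All calls have $H\ge0$, and only the output $\overline Z$ is read.*

In particular, an $O(n^a)$ fused algorithm for any $p\notin\{2,\infty\}$ would solve APSP with polynomially bounded integer weights in time $\tilde O(n^a)$. Since $H\ge0$, this also applies to layers that follow a ReLU.

### 5.1 Ordinary and $(\max,\min)$ products

*Proof of (a).* Take $W=\delta X$, $H=\delta Y$ and $Z=0$. Each distance is at most $\delta^2nM^2$, and so is every coordinate of the displacement. Hence

$$|\bar z_{kb}-\delta^2(XY^\top)_{kb}|\le2\delta^3n^2M^3+\delta^4n^3M^4.$$

This is below $\delta^2/4$ for an inverse-polynomial $\delta$, so rounding recovers $XY^\top$. □

In the remaining constructions, $W$ and $H$ are entrywise affine functions of $X$ and $Y$. By (a) we can compute $WH^\top$, so we may prescribe the residuals $r_{kb}$ in place of the targets.

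*Proof of (b).* Take $W=-X$, $H=Y$ and positive residuals. By (4),

$$G_{kb}(\varepsilon)=\varepsilon\Big(1+\sum_j(X_{kj}+Y_{bj})+n\varepsilon-2V_{kb}(\varepsilon)\Big),\qquad V_{kb}(\varepsilon)=\sum_j\min\{X_{kj},Y_{bj},\varepsilon\}.$$

For an integer $1\le T\le M$, the value $G_{kb}(T)$ is a polynomially bounded integer. Also, $G_{kb}$ is $O(nM)$-Lipschitz on $[0,M+1]$. If $r_{kb}\in\mathbb Z+\frac12$, the radius $z_{kb}-\bar z_{kb}$ therefore differs from $T$ by $\Omega(1/(nM))$, with the sign of $r_{kb}-G_{kb}(T)$.

A simultaneous binary search on the residuals thus finds $V_{kb}(T_{kb})$ for any matrix of thresholds. Finally, $\max_j\min\{X_{kj},Y_{bj}\}\le T$ holds if and only if $V_{kb}(T)=V_{kb}(M)$, and $V_{kb}(0)=0$. A second binary search, on $T$, completes the reduction. □

### 5.2 Choosing between two wells

For (c), simultaneous binary search (cf. [14]) reduces the task to the following test. Given thresholds $T_{kb}\in\{1,\dots,2M\}$, decide for every $(k,b)$ whether $X_{kj}+Y_{bj}\ge T_{kb}$ for some $j$. We perform each test with one call.

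Let $\delta$ be the largest power of two below $c_1(nM)^{-2}$, where $c_1>0$ is sufficiently small in terms of $p$. Put $\eta=\delta nM$, so that

$$\eta^2\le c_1\delta,\qquad n\eta\le c_1. \tag{11}$$

**Lemma 5.2.** *Let $\Lambda$ be a fixed function on a subset of $\mathbb R$ or $\mathbb R^2$ that vanishes at two wells $\zeta_\pm$ and satisfies $\Lambda\ge c\operatorname{dist}_2(\cdot,\{\zeta_\pm\})^2$. Let $P$ be a quadratic polynomial with coefficients $O(\eta)$, for small $\eta$. If $\zeta$ minimizes $\Lambda+P$ up to $O(\eta^2)$, then $\zeta$ is within $O(\eta)$ of a well $\zeta_*$, and*

$$P(\zeta_*)\le\min_\pm P(\zeta_\pm)+O(\eta^2),\qquad(\Lambda+P)(\zeta)=P(\zeta_*)+O(\eta^2).$$

*Proof.* Let $\zeta_*$ be a nearest well, at distance $\rho$ from $\zeta$. Then

$$P(\zeta_*)+c\rho^2-O(\eta)(\rho+\rho^2)\le(\Lambda+P)(\zeta)\le\min_\pm P(\zeta_\pm)+O(\eta^2).$$

This forces $\rho=O(\eta)$. Substituting back gives both conclusions. □

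### 5.3 The case $2<p<\infty$

*Proof of (c) for $p>2$.* Fix one pair $(h_0,w_0)$ from Lemma 4.2 with rational $\beta$. Let $g_0$ be its gain, $\zeta_\pm$ its minimizers and $J$ its jump. Define

$$w'_{kj}=w_0+\frac{\delta X_{kj}}{u_+-u_-},\qquad h'_{bj}=h_0+\frac{\delta Y_{bj}}{v_+-v_-},\qquad t_{kb}=1-\frac{\delta(T_{kb}-\frac12)}{J}.$$

With $\lambda=(\delta/n)^2$, project the layer

$$W=\lambda W',\qquad H=\lambda H',\qquad r_{kb}=(t_{kb}\lambda^{p-2})^{1/(p-1)}.$$

Fix $(k,b)$ and drop these indices. Write the displacements as $\lambda\zeta_j$, and let $\Sigma=\sum_j(w'_ju_j+h'_jv_j+u_jv_j)$. Expanding the last term of (3) about $r$ gives

$$\lambda^{-p}\Phi=\text{const}+\sum_j\Lambda_{h'_j,w'_j,t}(\zeta_j)+\mathcal R.$$

By convexity, $\mathcal R\ge0$. Since $\lambda^2/r=O(\lambda)$, Taylor's theorem gives $\mathcal R=O(\lambda n^2)=O(\delta^2)$ whenever $\Sigma=O(n)$. This applies at the point where every $\zeta_j$ minimizes its own Lagrangian, because those minimizers are bounded. Consequently, in any projection each $\zeta_j$ minimizes its Lagrangian up to $O(\delta^2)$.

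Apply Lemma 5.2 with $\Lambda=\Lambda_{h_0,w_0,1}-\min\Lambda_{h_0,w_0,1}$ and $P=\Lambda_{h'_j,w'_j,t}-\Lambda_{h_0,w_0,1}$, using (7). By construction,

$$P(\zeta_-)-P(\zeta_+)=\delta\big(X_{kj}+Y_{bj}-T_{kb}+\tfrac12\big)+O(\eta^2).$$

By (11), $\zeta_j$ is within $O(\eta)$ of $\zeta_+$ if $X_{kj}+Y_{bj}\ge T_{kb}$, and within $O(\eta)$ of $\zeta_-$ otherwise. Therefore

$$\frac{\bar z_{kb}-w_k^\top h_b}{\lambda^2}=\Sigma=n\,g_0(\zeta_-)+J\cdot\#\{j:X_{kj}+Y_{bj}\ge T_{kb}\}+O(n\eta).$$

Since $n\eta\le c_1$, rounding recovers the count. The argument tolerates errors of size $O(\delta^2)$ in $w',h',t$, so $O(\log n)$ bits suffice for the inputs and outputs. □

### 5.4 The case $1\le p<2$

Here the projection either moves essentially only the output, or concentrates the change in a single coordinate. We place the residual at the threshold between these two options.

*Proof of (c) for $p<2$.* Relate $\theta\in[0,1]$ and $\varrho\in[0,2^{-1/p}]$ by $\theta^p+2\varrho^p=1$. The function $(1-\theta)/\varrho^2$ tends to infinity as $\theta\to1$. Its logarithmic derivative in $\theta$ is

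$$\frac{2\theta^{p-1}-\theta^p-1}{(1-\theta)(1-\theta^p)}.$$

For $p=1$, this is positive on $[0,1)$. For $1<p<2$, the numerator starts at $-1$, has positive derivative until $\theta=2(p-1)/p<1$, and then decreases to $0$. It thus has exactly one zero in $(0,1)$, and that zero is simple.

In both cases, $(1-\theta)/\varrho^2$ has a unique minimizer $(\theta_0,\varrho_0)$, around which it grows at least quadratically. Call the minimum $c_0>0$. Then

$$\Lambda(\varrho)=1-\theta-c_0\varrho^2$$

satisfies the hypothesis of Lemma 5.2, with wells $0$ and $\varrho_0$.

Take $W=\delta X$ and $H=\delta Y$. For each pair $(k,b)$, put

$$\tau=\delta(T_{kb}-\tfrac12),\qquad r=c_0-\tau/\varrho_0,\qquad\sigma=\delta\max_j(X_{kj}+Y_{bj}).$$

We must decide whether $\sigma>\tau$, knowing that $|\sigma-\tau|\ge\delta/2$.

*Bounding the total gain.* Let $R_j^p=(|u_j|^p+|v_j|^p)/2$ and $R^p=\sum_jR_j^p$, indexed so that $R_1$ is largest. The arithmetic–geometric and power mean inequalities give

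$$g_j\le(|u_j|+h_j)(|v_j|+w_j)\le(R_j+\sigma/2)^2.$$

For $j\ge2$ we have $R_j^p\le R^p/2$. With $\vartheta=2^{(2-p)/p}>1$, it follows that

$$R_1^2+\vartheta\sum_{j\ge2}R_j^2\le R^{2-p}\sum_jR_j^p=R^2.$$

Using $\sigma R_j\le(\vartheta-1)R_j^2+O(\sigma^2)$ for $j\ge2$, and $n\sigma^2=O(\eta^2)$, we obtain

$$\sum_jg_j\le R^2+\sigma R+O(\eta^2). \tag{12}$$

Conversely, setting $u_j=v_j=R$ in one coordinate that attains $\sigma$ gains exactly $R^2+\sigma R$.

*Reading off the answer.* For a projection at distance $D$, write $|s|=D\theta$ and $R=D\varrho$. Put $P(\varrho)=(c_0-D)\varrho^2-\sigma\varrho$. By (1), (2) and (12), every $\varrho'\in[0,2^{-1/p}]$ satisfies

$$D\big(1-(\Lambda+P)(\varrho')\big)\ \le\ r\ \le\ D\big(1-(\Lambda+P)(\varrho)\big)+O(\eta^2). \tag{13}$$

Since $D\le r\le c_0$, the second inequality gives $D=c_0+O(\eta)$. Hence $P$ has coefficients $O(\eta)$, and $\varrho$ minimizes $\Lambda+P$ up to $O(\eta^2)$. We have

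$$P(0)=0,\qquad P(\varrho_0)=(r-D)\varrho_0^2+(\tau-\sigma)\varrho_0.$$

Lemma 5.2 leaves two cases.

- If $\varrho=\varrho_0+O(\eta)$, then $P(\varrho_0)\le O(\eta^2)$. Since $r\ge D$, we get $\sigma\ge\tau-O(\eta^2)$.
- If $\varrho=O(\eta)$, then $(\Lambda+P)(\varrho)=O(\eta^2)$, so $r-D=O(\eta^2)$ by (13). Now $P(\varrho_0)\ge-O(\eta^2)$ gives $\sigma\le\tau+O(\eta^2)$.

By (11), the first case occurs exactly when $\sigma>\tau$. The observed value $|z_{kb}-\bar z_{kb}|=D\theta$ equals $c_0\theta_0+O(\eta)$ in the first case and $c_0+O(\eta)$ in the second. As $\theta_0<1$, the output distinguishes them. Rounding $r$ with error $O(\delta^2)$ does not affect the argument. □

## 6 Conclusion and future outlook

The $\ell_\infty$ layer of [5] can be fused exactly, with the same order of memory as the Euclidean layer. Intermediate norms do not give an intermediate cost: each is NP-hard for a single constraint. Norms below $\ell_2$ are tractable for one constraint, but their layers are still at least as hard as APSP.

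These results have limits. We have not implemented Algorithm 1, and its sorting and irregular scans may outweigh the savings at moderate sizes. The NP-hardness is in the weak sense, and neither lower bound excludes fast projections of constant accuracy. The reductions in Theorem 5.1 also go in one direction only. It remains open whether the fused $\ell_\infty$ projection is equivalent to the $(\max,\min)$ product, and whether the fused $\ell_1$ projection is equivalent to APSP.

## References

[1] J. Alman and V. Vassilevska Williams. "Truly Subquadratic 3SUM and Truly Subcubic APSP via Triangles in Sparse Lopsided Graphs". In: *arXiv preprint arXiv:2610.06783* (2026).

[2] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. 2nd ed. Springer, 2006.

[3] H. H. Bauschke, M. K. Lal, and X. Wang. "Projecting onto Rectangular Hyperbolic Paraboloids in Hilbert Space". In: *Applied Set-Valued Analysis and Optimization* 5.2 (2023), pp. 163–180.

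[4] A. Bergmeister, M. K. Lal, S. Jegelka, and S. Sra. "A Projection-Based Framework for Gradient-Free and Parallel Learning". In: *International Conference on Artificial Intelligence and Statistics*. 2026.

[5] J. Cyuzuzo Jambé, J. Quan, and P. Patrinos. "$\mathcal P$Torch: Narrowing the Gap Between Projection and Gradient-Based Learning". In: *Advances in Neural Information Processing Systems*. 2026.

[6] R. Duan and S. Pettie. "Fast algorithms for (max, min)-matrix multiplication and bottleneck shortest paths". In: *ACM-SIAM Symposium on Discrete Algorithms*. 2009.

[7] V. Elser. "Learning without loss". In: *Fixed Point Theory and Algorithms for Sciences and Engineering* 2021.1 (2021), p. 12.

[8] "Faster Min Max Matrix Multiplication". In: *arXiv preprint arXiv:2612.21213* (2026).

[9] W. Ginsberg. "The multiplant firm with increasing returns to scale". In: *Journal of Economic Theory* 9.3 (1974).

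[10] J. Matoušek. "Computing dominances in $E^n$". In: *Information Processing Letters* 38.5 (1991).

[11] B. Saha and C. Ye. "Simple, Faster (min, +) Matrix Multiplication and APSP". In: *arXiv preprint arXiv:2610.20297* (2026).

[12] S. Sahni. "Computationally related problems". In: *SIAM Journal on Computing* 3.4 (1974).

[13] R. A. Silverman and M. Balser. "Coding for constant-data-rate systems". In: *Transactions of the IRE Professional Group on Information Theory* 4 (1954).

[14] V. Vassilevska Williams and R. R. Williams. "Subcubic equivalences between path, matrix, and triangle problems". In: *Journal of the ACM* 65.5 (2018).

[15] Y. Yomdin. "Analytic reparametrization of semi-algebraic sets". In: *Journal of Complexity* 24.1 (2008).

[16] R. Zhang, H. Hadiji, and R. Combes. "Tractable Instances of Bilinear Maximization: Implementing LinUCB on Ellipsoids". In: *arXiv preprint arXiv:2511.07504* (2025).

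## A Piecewise polynomial approximation

The following is an algorithmic form of a standard subdivision argument for semialgebraic functions; see [15]. We include a proof for completeness.

**Lemma A.1.** *Let $f$ be a partial function on $[0,2^L]$ with $|f|\le2^L$. Suppose its graph is defined by a fixed first-order formula with rational parameters of total length at most $L$. In time polynomial in $L$, one can partition its domain into points and intervals with real algebraic endpoints, and find on each part a rational polynomial within $2^{-L}$ of $f$.*

*Proof.* Cylindrical decomposition splits the domain into points and open intervals. At the points we use constants. On each interval, $f$ is analytic and satisfies $P(t,f(t))=0$ and $P_y(t,f(t))\ne0$ for an integer polynomial $P(t,y)$ of bounded degree.

Put $k=2L+2$. For $1\le i\le k+1$, implicit differentiation gives $f^{(i)}=Q_i(t,f)/P_y(t,f)^{2i-1}$, where $Q_i$ has polynomial size. We can therefore refine the partition in polynomial time until $f^{(k)}$ and $f^{(k+1)}$ have constant sign, possibly zero, on each interval $(a,b)$. Then $|f^{(k)}|$ is monotone there.

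Let $\rho(t)=\min\{t-a,b-t\}$. Take a $k$th finite difference starting at $t$, with step $\rho(t)/(2k)$, in the direction in which $|f^{(k)}|$ is nondecreasing. Its magnitude is at most $2^{k+L}$, so

$$|f^{(k)}(t)|\le2^L\big(4k/\rho(t)\big)^k.$$

Within distance $\rho(t)/64$ of $t$, the Taylor polynomial of degree $k-1$ therefore has error at most $2^L(k/8)^k/k!\le2^{L-k}=2^{-L-2}$.

A bounded semialgebraic function has one-sided limits. Consider the supremum $\rho_0$ of all $\rho\le(b-a)/2$ for which $f$ oscillates by at most $2^{-L-1}$ on each of $(a,a+\rho)$ and $(b-\rho,b)$. It is positive, and it is defined by a formula of polynomial size in a bounded number of variables. Hence $\rho_0\ge2^{-\mathrm{poly}(L)}$.

Use constants on the two end pieces. Cover the rest by Taylor intervals whose lengths grow geometrically away from the ends. There are polynomially many of these, and rounding their coefficients completes the proof. □
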